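# THE COST OF THE DENSITY BOUND IN CUBIC CHANGE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent guarantees for detecting a change in the cubic Legendre coefficients of a density on $[-1,1]^d$ grow linearly with the density bound $L$, which can be exponential in $d$. We determine the minimax dependence on $L\ge2$ for one change in independent observations, when $d$ is large and the change has unfolding rank at most $r\in[3,\sqrt d]$. Put $\ell=\min\{d,\log(eL)\}$, and let $s$ be the minimum segment length times the squared jump $\kappa^2$. For small jumps, $\kappa\le c\min\{r^{-1/2},\ell^{-13}\}$, the detection threshold is $s\asymp d(r+\ell)+\ell^3$. The threshold for learning a direction that retains half the jump is $s\asymp d\ell(r+\ell)$. Above the detection threshold we also determine the localization radius, outside one constant-factor window of $s$. At rank three, optimal localization can require a factor $\sqrt d$ fewer observations than direction learning. Once $\ell\ge\sqrt d$, low rank no longer improves the detection or localization rate. The optimal low-rank procedures use exhaustive search.

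## 1 INTRODUCTION

A bound on a joint density is a strong assumption in high dimension. Suppose that one hidden sign slightly biases $w$ otherwise independent uniform coordinates. Each pair is only weakly correlated, yet the supremum of the density is exponential in $w$. A guarantee that is linear in this supremum asks for exponentially many observations.

The paper *Spectral compression for cubic change detection* (Anonymous, 2026; SC below) gives guarantees of this kind. It represents a change by a tensor $D$ of norm $\kappa$ and learns a unit direction $V$ whose *retained jump* $\langle D,V\rangle$ is a fixed fraction of $\kappa$. It then tests and localizes along $V$. Its Theorem 4.1 needs segments of length at least of order $Ld^2/\kappa^2$, while its lower bounds use densities no larger than $3/2$. Two questions remain: what does $L$ actually cost, and is a retained jump necessary for inference?

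We answer both for independent observations and small jumps. For a fixed rank bound $r\ge3$, with $\ell=\min\{d,\log(eL)\}$, the comparison is as follows. Logarithms of the sample size and dimension are omitted from the SC column.

| Quantity, multiplied by $\kappa^2$ | SC, Theorem 4.1 | Minimax order |
|---|---|---|
| Segment length for detection and localization | $Ld^2$ | $d\ell+\ell^3$ |
| Segment length for retaining the jump | $Ld^2$ | $d\ell^2$ |
| Localization radius | $L$ | $\ell^3$ |

The change from $d^2$ to $d$ is the familiar gain from replacing an unfolding by exhaustive search. Our contribution is the dependence on $L$, which differs between the tasks. Any guarantee that passes through retaining half the jump loses a factor $\min\{\ell,d/\ell\}$.

The reason is that a large density bound inflates cubic noise unevenly. In the worst case, the feature covariance has about one eigenvalue of order $\ell^3$, $d$ of order $\ell^2$, and $d^2$ of order $\ell$. Learning a direction requires estimating the signal inside these noisy subspaces. Testing and localization can use a much cruder estimate there, provided the subspaces are first learned from the data.

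### 1.1 Related work

The representation, the retained jump and the use of sinusoidal perturbations come from SC. Luo et al. (2026) study changes in raw moment tensors at a fixed sub-Gaussian scale $\sigma$. At order three, their signal condition is of order at least $\sigma^6d$, and their minimax localization radius is $\sigma^6/\kappa^2$. A density bound gives $\sigma^2\lesssim\ell$. Their scaling therefore suggests our term $\ell^3/\kappa^2$, but it suggests the larger signal threshold $d\ell^3$. Tang et al. (2026) use truncated directional means on a net and show that cumulant detection and estimation have the same statistical limit at a fixed sub-Gaussian scale. Zhang and Xia (2018) treat low-rank tensors in white noise.

Converting a density bound into powers of its logarithm is the idea behind the level-$k$ inequalities (O'Donnell, 2014). We control all eigenvalue sums by using the chaos estimates of Latała (2006) and Adamczak and Wolff (2015), who also note that such estimates extend to Hilbert spaces. Extracting a small exceptional subspace is in the spirit of Chang (2002). Judging a projection by its standardized jump follows Aston and Kirch (2018), and our uncompressed statistic is a split-sample relative of Chen and Qin (2010). The lower bounds use the second-moment method (Ingster and Suslina, 2003). Banks et al. (2018) also use that method to bound estimation error.

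## 2 Cubic changes and three inference tasks

All densities are relative to the uniform probability measure $\mu$ on $[-1,1]^d$. Let $\phi_j$ be the orthonormal Legendre polynomials, so $\phi_1(x)=\sqrt3x$. Put $\psi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$ and $\Psi=(\psi_\alpha)_{1\le|\alpha|\le3}$. For a coefficient vector $V$, write $V(x)=\langle V,\Psi(x)\rangle$.

As in SC, identify $V$ with the symmetric tensor $\sum_\alpha V_\alpha E_\alpha$ indexed by $\{0,\dots,d\}^3$. The unit tensor $E_\alpha$ has equal positive entries on the triples that contain $\alpha_i$ copies of each $i\ge1$, padded with zeros, and vanishes elsewhere. This identification preserves the Euclidean norm $\|\cdot\|$. The *rank* of an order-three tensor means the largest rank of its three matrix unfoldings.

Let $X_1,\dots,X_n$ be independent, with density $f_0$ through time $\eta$ and $f_1$ afterwards. Set $D=\mathbb E_{f_1}\Psi-\mathbb E_{f_0}\Psi$. For a positive integer $\Delta\le n/3$, let $\mathcal P$ be the class of such laws with

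$$f_0,f_1\le L,\qquad \Delta\le\eta\le n-\Delta,\qquad \operatorname{rank}D\le r,\qquad\|D\|\ge\kappa .$$

Procedures may be randomized and may depend on $(r,L,\kappa,\Delta)$, but the densities are unknown. We consider three tasks.

- **Detection** is possible if some test has power at least $0.9$ on $\mathcal P$ and size at most $0.1$ under every iid law with density at most $L$.
- The **localization radius** $\mathfrak r^*$ is the infimum of the $x$ for which some estimator has $\mathbb P(|\widehat\eta-\eta|\le x)\ge0.9$ on $\mathcal P$.
- **Retention** is possible if some unit-norm estimator has $\mathbb P(\langle D,\widehat V\rangle\ge\|D\|/2)\ge0.9$ on $\mathcal P$.

The constants $c,C,d_0$ and those implicit in $\asymp$ are positive and universal. Define

$$\ell=\min\{d,\log(eL)\},\quad s=\Delta\kappa^2,\quad s_{\rm det}=d(r+\ell)+\ell^3,\quad s_{\rm ret}=d\ell(r+\ell).$$

**Theorem 2.1 (Minimax dependence on the density bound).** *Let $d\ge d_0$, $L\ge2$, $3\le r\le\sqrt d$, and*

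$$0<\kappa\le c\min\{r^{-1/2},\ell^{-13}\}.\tag{1}$$

*(a) Detection is possible if $s\ge Cs_{\rm det}$ and impossible if $s\le cs_{\rm det}$.*

*(b) If $s\ge Cs_{\rm det}$, then*

$$\kappa^2\mathfrak r^*\asymp\begin{cases}\ell^3+\ell^2d^2/s,& s\le c\,dr\ell,\\ \ell^3,& s\ge C\,dr\ell.\end{cases}$$

*(c) Retention is possible if $s\ge Cs_{\rm ret}$ and impossible if $s\le cs_{\rm ret}$.*

*The lower bounds need only $\kappa\le cr^{-1/2}$. They hold even when $f_0$ is known and the change preserves all means and covariances.*

The radius can fall abruptly. For $r\asymp\ell\asymp d^{1/4}$, it drops from order $d/\kappa^2$ to order $d^{3/4}/\kappa^2$ as $s$ crosses a constant-factor window around $d^{3/2}$.

**Corollary 2.2 (Two limits of compression).** *Let $d\ge d_0$ and $L\ge2$.*

1. *Let $r=3$ and assume (1). The optimal radius $\ell^3/\kappa^2$ is attained, up to a constant, once $s\ge C(d\ell+\ell^3)$. Every unit-norm estimator nevertheless satisfies*
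$$\inf_{\mathcal P}\ \mathbb E\langle D,\widehat V\rangle/\|D\|\le C\sqrt{s/(d\ell^2)}.$$
2. *Without a rank restriction, the detection threshold is $s\asymp d^{3/2}+\ell^3$ for $\kappa\le c\min\{d^{-1/4},\ell^{-3/2}\}$. If also $\ell\ge\sqrt d$, every rank bound $r\ge3$ has detection threshold of order $\ell^3$ and, above it, radius of order $\ell^3/\kappa^2$. The uncompressed contrast attains both in polynomial time.*

Thus at $\ell\asymp\sqrt d$, a change can be localized optimally while every estimated direction retains, in the worst case, an expected fraction $O(d^{-1/4})$ of the jump.

## 3 Density bounds and the cubic covariance spectrum

Write $\Sigma_f=\mathbb E_f\Psi\Psi^\top$, and let $S_m(f)$ be the sum of its $m$ largest eigenvalues, or its trace if $m$ exceeds its dimension.

**Theorem 3.1 (All eigenvalue sums).** *For every density $f\le L$ and every $m\ge1$,*

$$S_m(f)\le C\sum_{a=0}^3\ell^a\min\{m,d^{3-a}\}.\tag{2}$$

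*For $d\ge d_0$ and $L\ge2$, a single density attains this order for all $m$.*

Hölder's inequality bounds $S_m(f)$ by a moment of order $2\ell$ under the product measure $\mu$. In the chaos estimate for that moment, each factor $\ell$ uses up one of the three coordinate indices. This explains the multiplicity $d^{3-a}$. Appendix A gives the proof and the consequences

$$\|\Sigma_f\|_{\rm op}\le C\ell^3,\qquad S_m(f)\le C(\ell m+\ell^2d),\qquad\|\Sigma_f+I\|_{\rm F}^2\le C(d^3+\ell^6).\tag{3}$$

These bounds also sharpen the analysis of SC's own estimator. At a unit vector, each quadratic form in its unfolding variance (SC, Lemma A.4) is at most $\operatorname{tr}(\Sigma_fM)$ for some $0\preceq M\preceq I$ of rank at most $(d+1)^2$. The variance bound of order $Ld^2$ therefore improves to $C\ell d^2$.

For $r\le\sqrt d$, unit tensors of rank at most $r$ have metric entropy $O(dr)$ at constant precision. Searching over them costs the sum of that many eigenvalues, which is $O(s_{\rm ret})$.

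**Proposition 3.2 (Retention by clipped means).** *If $r\le\sqrt d$, $\kappa\le\ell^{-3/2}$ and $s\ge Cs_{\rm ret}$, retention is possible.*

## 4 From a learned covariance to detection and localization

Inference depends on the jump of a direction relative to its standard deviation. With $\Sigma=(\Sigma_{f_0}+\Sigma_{f_1})/2$, put

$$\sigma^2(V)=V^\top(\Sigma+I)V,\qquad\Gamma(V)=\langle D,V\rangle/\sigma(V).$$

A direction gives detection when $\Delta\Gamma^2$ is large, and then gives radius $C/\Gamma^2$ (Lemma B.1). To find one, we split the coefficients into a small noisy subspace and its complement. On the first we keep the raw contrast. On the second we search over low-rank tensors.

The split depends on $\Sigma$, which has order $d^6$ unknown entries. We learn it on blocks with a product structure. Partition the coordinates into $I_1,I_2,I_3$ and choose a type

$$(j_1,j_2,j_3)\in\{(1,1,1),(2,1,0),(1,1,0),(1,0,0),(2,0,0),(3,0,0)\}.$$

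Set $\xi_a=(\phi_{j_a}(x_i))_{i\in I_a}$ if $j_a\ge1$, and $\xi_a=1$ otherwise. The *block* $\xi_1\otimes\xi_2\otimes\xi_3$ is a subvector of $\Psi$. Let $D_b,\Sigma_b$ be the corresponding parts of $D,\Sigma$. Directions on a block are extended by zero. With expectations under $(f_0+f_1)/2$,

$$\Sigma_b=\sum_{J\subseteq\{1,2,3\}}A_J\otimes I_{J^c},\qquad A_J=\mathbb E\bigotimes_{a\in J}(\xi_a\xi_a^\top-I),\tag{4}$$

where $I_{J^c}$ is the identity on the remaining modes. Each $A_J$ has Frobenius norm $O(\ell^3)$, whatever the dimension. A low-rank approximation of these operators is therefore enough.

**Lemma 4.1 (Learning the noisy subspace).** *Let $r\le\sqrt d$ and $\tau\in\{1,\ell\}$, and put $W_1=\ell^2d^2+\ell^6$ and $W_\ell=\ell^4d+\ell^6$. From $N\ge Cdr\ell^{25}$ observations of each density, one can construct an orthogonal projector $P$ on a given block such that, with probability at least $0.99$,*

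$$\|P(\Sigma_b+I)P\|_{\rm F}^2\le CW_\tau,\qquad\sigma^2((I-P)V)\le C\tau$$

*for every unit tensor $V$ of rank at most $r$ on that block.*

This sample requirement is the only source of the exponent $13$ in (1).

**Proposition 4.2 (Detection and localization).** *Let $r\le\sqrt d$, $\kappa\le\ell^{-13}$ and $\tau\in\{1,\ell\}$. If $s\ge C(\tau dr+\sqrt{W_\tau})$, detection is possible and*

$$\kappa^2\mathfrak r^*\le C(\ell^3+W_\tau/s).$$

*For arbitrary rank, the uncompressed contrast gives the same conclusions with $W=d^3+\ell^6$ in place of $W_\tau$, provided $\kappa\le\ell^{-3/2}$ and $s\ge C\sqrt W$.*

Taking $\tau=1$ gives the upper bounds in Theorem 2.1(a) and the first case of (b). Taking $\tau=\ell$ gives the second case, because $W_\ell=\ell^3(d\ell+\ell^3)\le\ell^3s_{\rm det}\le s_{\rm det}^2$. Appendix B contains the proofs.

## 5 Replicated signs and matching lower bounds

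### 5.1 A construction that amplifies the jump

Copying a hidden sign into $w$ coordinates multiplies the jump by order $\sqrt w$ without adding information. The density bound allows $w\asymp\ell$, and the copying can be applied to any of the three tensor modes.

Take three disjoint groups of $d'=\lfloor d/3\rfloor$ coordinates. Put $w=\lceil\ell/10\rceil$ and fix $t\in\{0,1,2,3\}$. A *latent observation* consists of signs $\epsilon_a$ for $a\le t$ and vectors $y_a\in[-1,1]^{d'}$ for $a>t$. Let $\nu$ be the uniform latent law. Generate $X$ from a latent observation as follows.

- In group $a\le t$, draw $w$ designated coordinates independently with density $1+\epsilon_ax/20$.
- Set group $a>t$ equal to $y_a$.
- Draw all remaining coordinates independently and uniformly.

Let $f_0$ and $f_1$ arise from the latent laws $\nu$ and $(1+\theta h)\nu$, where

$$h=\frac{\epsilon_1\cdots\epsilon_t}{\sqrt R}\sum_{j=1}^R\ \prod_{a>t}\sin\langle v_{a,j},y_a\rangle.$$

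Here $3R\le\min\{r,\sqrt d\}$, and $R=1$ if $t\ge2$. The prior draws the $v_{a,j}$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. It is conditioned on the event $\mathcal G$ that, for each $a>t$, the Gram matrix of $(v_{a,j})_j$ has spectrum in $[1/2,2]$.

**Lemma 5.1 (Valid alternatives).** *Let $d\ge d_0$, $L\ge2$ and $\kappa\le cR^{-1/2}$. There is $\theta\asymp\kappa\ell^{-t/2}$ such that every prior draw has $|\theta h|\le1/2$, $f_0,f_1\le L$, $\operatorname{rank}D\le3R$ and $\kappa\le\|D\|\le2\kappa$. All moments of degree at most two agree under $f_0$ and $f_1$.*

### 5.2 One exponential moment for all three tasks

Keep the assumptions of Lemma 5.1. Put $\Lambda=2\Delta\theta^2\asymp s/\ell^t$, and let $h,h'$ be independent prior draws. Call $\mathcal K>0$ *admissible* if

$$\log\mathbb E\exp\{\Lambda\langle h,h'\rangle_{L^2(\nu)}\}\le\mathcal K.$$

**Lemma 5.2 (Three consequences).** *For admissible $\mathcal K$:*

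1. *Detection is impossible if $\mathcal K\le1/2$.*
2. *$\mathfrak r^*\ge\frac12\lfloor\Delta\min\{1,1/(4\mathcal K)\}\rfloor$.*
3. *For some fixed change location, every unit-norm estimator has prior-averaged jump $\mathbb E\langle D,\widehat V\rangle\le C\kappa\sqrt{\mathcal K/\Lambda}$.*

**Lemma 5.3 (Admissible values).** *The value $\mathcal K=\Lambda$ is admissible for $t=3$, and $\mathcal K=\Lambda^2/(2d')$ is admissible for $t=2$. If $\Lambda\le d'R/200$, then $\mathcal K=R^2/50$ is admissible for $t=1$, and $\mathcal K=0.1$ is admissible for $t=0$.*

Appendix C proves these lemmas. Each term in the theorem comes from one choice of $t$.

*Proof of the lower bounds in Theorem 2.1.* (a) Apply Lemma 5.2(1) three times. The choice $t=3$ excludes $s\le c\ell^3$. The choice $t=1$, $R=1$ excludes $s\le cd\ell$. The choice $t=0$, $R=\lfloor r/3\rfloor$ excludes $s\le cdr$.

(b) With $t=3$, we have $\Delta/\mathcal K\asymp\ell^3/\kappa^2$ and $\Delta\ge\ell^3/\kappa^2$. Since $\kappa\le c$, the floor in Lemma 5.2(2) costs only a constant, and $\mathfrak r^*\ge c\ell^3/\kappa^2$. If $s\le cdr\ell$, take $t=1$ and

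$$R=\lceil200\Lambda/d'\rceil\le\lfloor r/3\rfloor.\tag{5}$$

Since $s\ge d\ell$, we have $R\asymp s/(d\ell)$. Also $\Delta\ge d\ge R^2$. Hence $\mathfrak r^*\ge c\Delta/R^2\asymp\ell^2d^2/(s\kappa^2)$.

(c) Retention implies $\mathbb E\langle D,\widehat V\rangle\ge(0.45-0.1)\kappa$ throughout $\mathcal P$. With $t=2$, we have $\mathcal K/\Lambda\asymp s/(d\ell^2)$, so Lemma 5.2(3) forces $s\ge c_1d\ell^2$ for a universal $c_1$. Suppose that also $s\le cdr\ell$. Take $t=1$ and $R$ as in (5). Then $\Lambda\asymp dR$, so $\mathcal K/\Lambda\le CR/d\le C/\sqrt d$. This contradicts retention for $d\ge d_0$. □

*Proof of Corollary 2.2.* Part 1 follows from Theorem 2.1(b) and Lemma 5.2(3) with $t=2$, where $\|D\|$ is constant over the prior. For part 2, the lower bounds use $t=3$, and $t=0$ with $R=\lfloor\sqrt d/3\rfloor$. The upper bounds are the last assertion of Proposition 4.2, in which $W\le2\ell^6$ when $\ell\ge\sqrt d$. □

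## 6 Discussion

In the range of Theorem 2.1, the density bound costs only powers of its logarithm, and these powers determine when compression is useful. At fixed rank, compression lowers the order of the detection threshold exactly when $\ell=o(\sqrt d)$. Retention is strictly harder than optimal localization whenever $1\ll\ell\ll d$.

The lower bounds also apply to mixing classes that contain independent sequences. The upper bounds are proved only for independent data, and the low-rank ones assume exact rank and use exhaustive search. SC's procedure runs in polynomial time, allows spectral tails, and is calibrated without a density bound. We have not optimized the exponent in (1), and we do not determine the rates for larger jumps or for ranks one and two.

## A Covariance spectrum and retention

### A.1 Probability tools

We use the following published results.

**Chaos moments** (Adamczak and Wolff, 2015, Theorem 1.4). Let $F$ be a polynomial of degree at most six in independent variables with uniformly bounded sub-Gaussian norms. For $u\ge2$,

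$$\|F-\mathbb EF\|_{L^u}\le C\sum_{k\ge1}\sum_{\mathcal J}u^{|\mathcal J|/2}\|\mathbb E\nabla^kF\|_{\mathcal J}.\tag{6}$$

Here $\mathcal J$ ranges over partitions of the $k$ indices. The norm $\|T\|_{\mathcal J}$ is the largest contraction of $T$ against one array of unit Euclidean norm for each part.

**Nets** (Rauhut et al., 2017). Any set of unit order-three tensors with side lengths at most $d+1$ and rank at most $K$ contains an $\varepsilon$-net of log-cardinality at most $C(dK+K^3)\log(C/\varepsilon)$, for $0<\varepsilon<1$.

**Median of means** (Lugosi and Mendelson, 2019, with a union bound). Let $m\ge1$. Given $N\ge Cm$ iid observations and at most $e^m$ functions of variance at most $v$, median-of-means estimates of all their means have error at most $C\sqrt{vm/N}$ with probability at least $0.99$.

**Maximal inequality** (Hájek and Rényi, 1955). Partial sums $Z_j$ of independent centered variables with variances at most $v$ satisfy $\mathbb P(\max_{j\ge k}|Z_j|/j\ge x)\le2v/(kx^2)$.

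We also need three elementary bounds. First, for a polynomial $Q$ of degree at most six,

$$\|\mathbb E_\mu\nabla^kQ\|\le C\|Q\|_{L^2(\mu)}.\tag{7}$$

Indeed, $\mathbb E_\mu\partial^\beta\psi_\alpha$ is bounded, and it vanishes unless $\alpha$ and $\beta$ have the same support. The matrix of these numbers thus has boundedly many nonzero entries in each row and column.

Second, if $f\le L$, $Z\ge0$ and $u=\log(eL)$, Hölder's inequality gives

$$\mathbb E_fZ\le L^{1/u}\|Z\|_{L^u(\mu)}\le e\|Z\|_{L^u(\mu)}.\tag{8}$$

Third, for $Q$ of degree $k\le6$,

$$\|Q\|_{L^4(f)}\le C\ell^{k/2}\|Q\|_{L^2(\mu)}.\tag{9}$$

When $\ell=\log(eL)$, this follows from (6)–(8), since partition norms are at most the Euclidean norm. When $\ell=d$, Cauchy–Schwarz gives $\|Q\|_\infty\le Cd^{k/2}\|Q\|_{L^2(\mu)}$.

### A.2 Eigenvalue sums

*Proof of Theorem 3.1.* If $\ell=d$, the claim follows from $\|\Psi\|^2\le Cd^3$. Assume $\ell=\log(eL)$, and that $m$ does not exceed the dimension of $\Psi$. Let $Q_1,\dots,Q_m$ be the polynomials given by the leading eigenvectors of $\Sigma_f$. They are centered and orthonormal under $\mu$. With $Z=(\sum_jQ_j^2)^{1/2}$, we have $S_m(f)=\mathbb E_fZ^2$.

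Let $X\sim\mu$, take independent standard Gaussians $g_j$, and put $F=\sum_jg_jQ_j(X)$. Conditioning on $X$ gives $\|F\|_{L^u}\ge c\sqrt u\,\|Z\|_{L^u(\mu)}$.

An expected derivative of $F$ vanishes unless exactly one differentiation is in $g$. Hence $\mathbb E\nabla^{k+1}F$ is a sum of $k+1$ index permutations of the array $T_k=(\mathbb E_\mu\nabla^kQ_j)_{j\le m}$, padded with zeros, where $k\le3$. By (7), $T_k$ has operator norm at most $C$ as a map from $\mathbb R^m$.

Consider a partition with $a+1$ parts. The part containing the index $j$ has at most $3-a$ coordinate indices. Contracting the other parts against unit arrays leaves a matrix with $m$ rows, at most $d^{3-a}$ columns, and operator norm at most $C$. Its Frobenius norm is at most $C\min\{m,d^{3-a}\}^{1/2}$, and this bounds the partition norm. Thus (6) gives

$$\|Z\|_{L^u(\mu)}^2\le C\sum_{a=0}^3u^a\min\{m,d^{3-a}\}.$$

Take $u=2\ell$ and apply (8) to $Z^2$ to obtain (2).

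For sharpness, take $f_0$ from Section 5.1 with $t=3$. Let $U_a=w^{-1/2}\sum_i\phi_1(x_i)$, summed over the designated coordinates of group $a$. Under $f_0$, the $U_a$ are independent and have second moment $1+(w-1)/1200\asymp\ell$. Multiply $U_1\cdots U_a$ by each $\psi_\beta$ of degree $3-a$ in the undesignated coordinates, of which there are at least $d/2$. This gives order $d^{3-a}$ polynomials that are orthonormal under $\mu$ and have second moments of order $\ell^a$ under $f_0$. So $S_m(f_0)$ dominates each term of (2), up to a constant. □

The first two bounds in (3) follow from (2) and $\ell\le d$. For the third, the $j$th eigenvalue is at most $S_j(f)/j\le C\sum_a\ell^a\min\{1,d^{3-a}/j\}$. The squared eigenvalues therefore sum to at most $C\sum_a\ell^{2a}d^{3-a}\le C(d^3+\ell^6)$.

### A.3 Clipped means

*Proof of Proposition 3.2.* Take a $1/4$-net $\mathcal N$ of the unit coefficient vectors of rank at most $r$. Since $r^3\le dr$, we have $\log|\mathcal N|\le m:=\lceil Cdr\rceil$. Let $\chi$ clip to $[-M,M]$, where $M=C\ell^2\kappa^{-1/3}$. By (9), clipping changes the mean of $V(X)$ by at most $C'\ell^6/M^3\le\kappa/32$.

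The first and last $\Delta$ observations are iid samples from $f_0$ and $f_1$. Consider one of them, with density $f$ and empirical mean $\mathbb P_\Delta$. For the analysis only, let $P$ project onto the leading $m$ eigenvectors of $\Sigma_f$, or onto all of them if there are fewer. Write

$$\chi(V(x))=\chi((PV)(x))+\{\chi(V(x))-\chi((PV)(x))\}.$$

By symmetrization and the contraction principle, the expected uniform deviation of the first term is at most $4\sqrt{S_m(f)/\Delta}$. The second term is bounded by $2M$. Its second moment is at most that of $((I-P)V)(X)$, hence at most $S_m(f)/m$. Bernstein's inequality and a union bound give

$$\mathbb E\max_{V\in\mathcal N}|(\mathbb P_\Delta-\mathbb E_f)\chi(V)|\le C\sqrt{\frac{S_m(f)}\Delta}+\frac{CMm}\Delta\le C\kappa\left(\sqrt{\frac{s_{\rm ret}}s}+\ell\kappa^{2/3}\frac{s_{\rm ret}}s\right).$$

Since $\ell\kappa^{2/3}\le1$, Markov's inequality makes both sample deviations at most $\kappa/32$ with probability at least $0.9$. The difference of clipped means then estimates every $\langle D,V\rangle$, $V\in\mathcal N$, within $\kappa/8$. Its maximizer has jump at least $\frac{31}{32}\|D\|-\kappa/4\ge\|D\|/2$. □

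## B Covariance learning and inference

Put $N=\lfloor\Delta/8\rfloor$. Divide the first $4N$ and last $4N$ observations into four folds, each containing $N$ observations from each end. The remaining *central* observations contain the change. Let $Y_k$ be the right-minus-left difference of the means of $\Psi$ in fold $k$. Then $\mathbb EY_k=D$ and $\operatorname{Cov}Y_k\preceq2\Sigma/N$. Median-of-means estimates are applied to left-right pairs.

### B.1 The noisy subspace

*Proof of Lemma 4.1.* **Structure.** Put $e(J)=\sum_{a\in J}j_a$ and $G_a=\xi_a\xi_a^\top-I$. Under $\mu$, the $G_a$ are independent, and the entries of each on or above the diagonal are bounded and orthogonal. Hence $Q=\langle A_J,\bigotimes_{a\in J}G_a\rangle$ satisfies $\|Q\|_{L^2(\mu)}\le C\|A_J\|_{\rm F}$. Its degree is at most $2e(J)$, and its mean under $(f_0+f_1)/2$ is $\|A_J\|_{\rm F}^2$. By (9),

$$\|A_J\|_{\rm F}\le C_0\ell^{e(J)}.$$

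Let $\mathcal A$ be the compact set of families of symmetric operators that obey these bounds and have $A_\varnothing=1$. For $A\in\mathcal A$, define $\Sigma(A)$ by the sum in (4). Then $\|\Sigma(A)\|_{\rm op}\le C\ell^3$.

Let $\Sigma^{\rm lo}(A)$ collect the terms with $\ell^{e(J)}\le\tau$, and let $\Sigma^{\rm hi}(A)$ collect the others. The identity $I_{J^c}$ has dimension at most $d^{3-e(J)}$, so

$$\|\Sigma^{\rm lo}(A)\|_{\rm op}\le C_1\tau,\qquad\|\Sigma^{\rm hi}(A)\|_{\rm F}^2\le C\sum_{k\le3:\ \ell^k>\tau}\ell^{2k}d^{3-k}\le CW_\tau.\tag{10}$$

**Fitting.** Set $K=\lceil(4C_0^2\ell^6+1)r\rceil$. The unit tensors of rank at most $K$ have a $c\ell^{-3}$-net of log-cardinality at most $Cdr\ell^{19}$. By (9), $V(X)^2$ has variance at most $C\ell^6$. Since $N\ge Cdr\ell^{25}$, median of means estimates $V^\top\Sigma_bV$ within $1$ throughout the net, with probability at least $0.99$. Choose $\widehat A\in\mathcal A$ to minimize the largest discrepancy from these estimates. The true family lies in $\mathcal A$, so the fitted error is at most $2$ on the net. The operator norm bound extends this to

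$$|V^\top(\Sigma(\widehat A)-\Sigma_b)V|\le3\|V\|^2\qquad\text{whenever }\operatorname{rank}V\le K.\tag{11}$$

**Compression.** For $a\in J$, view $\widehat A_J$ as an array with $2|J|$ indices and unfold it along one of its two mode-$a$ indices. By symmetry, both choices have the same left singular vectors and singular values. Let $B_a$ be the span, over the four sets $J\ni a$, of the left singular vectors with singular value above $r^{-1/2}$. Then $\dim B_a\le4C_0^2\ell^6r$.

Compress $\widehat A_J$ on both sides to $\bigotimes_{a\in J}B_a$, obtaining $\widetilde A\in\mathcal A$. Let $P$ be the spectral projector of $\Sigma(\widetilde A)$ for eigenvalues above $2C_1\tau$. Weyl's inequality and (10) give $\operatorname{rank}P\le CW_\tau/\tau^2$. Applying (10) to the true family now gives the first assertion:

$$\|P(\Sigma_b+I)P\|_{\rm F}\le(C_1\tau+1)\sqrt{\operatorname{rank}P}+C\sqrt{W_\tau}\le C\sqrt{W_\tau}.$$

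**The complement.** Let $V$ be a unit tensor of rank at most $r$. There are subspaces $U_a\perp B_a$ of dimension at most $r$ such that $V\in F:=\bigotimes_a(B_a\oplus U_a)$. Each operator $\widetilde A_J\otimes I_{J^c}$ maps the modes in $J$ into the spaces $B_a$ and leaves the other modes unchanged. Therefore $\Sigma(\widetilde A)$ preserves $F$, and so does its spectral projector $P$. In particular, $V'=(I-P)V$ lies in $F$ and has rank at most $K$.

Compress $\widehat A_J-\widetilde A_J$ to $\bigotimes_{a\in J}(B_a\oplus U_a)$. What remains are the components of $\widehat A_J$ with at least one index in some $U_a$. By the definition of $B_a$, restricting one index to $U_a$ leaves squared Frobenius norm at most $r\cdot r^{-1}=1$. The compression thus has Frobenius norm at most $\sqrt6$. Summing over the seven nonempty sets $J$ and using (11),

$$V'^\top\Sigma_bV'\le V'^\top\Sigma(\widetilde A)V'+7\sqrt6+3\le2C_1\tau+7\sqrt6+3.$$

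Since $\|V'\|\le1$, this proves the second assertion. □

### B.2 Selection and scalar localization

**Lemma B.1 (Inference from a standardized jump).** *Let $N\ge C\ell^6$. Fix at most $1200$ nonzero directions, independently of folds 3 and 4 and the central observations. There are a test of size at most $0.01$ and an estimator $\widehat\eta$ with the following property. If some listed direction has $\Gamma(V)\ge\gamma\ge C/\sqrt N$, then with probability at least $0.97$ the test rejects and $|\widehat\eta-\eta|\le C/\gamma^2$.*

*Proof.* Let $\widehat\sigma^2(V)$ be $\|V\|^2$ plus the average of $V(X)^2$ over fold 3. By (9) and Chebyshev's inequality, with probability at least $0.99$ every listed direction satisfies

$$\tfrac12\le\widehat\sigma(V)/\sigma(V)\le2,\qquad|\langle Y_3-D,V\rangle|\le C_2\sigma(V)/\sqrt N.$$

Let $\widehat V$ maximize $\langle Y_3,V\rangle/\widehat\sigma(V)$, and reject if the maximum exceeds $2C_2/\sqrt N$. On the displayed event, the test accepts when $D=0$. Under the stated alternative, the maximum is at least $\gamma/4$. The test then rejects, and $\Gamma(\widehat V)\ge\gamma/8-C_2/\sqrt N\ge\gamma/10$.

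Condition on such a $\widehat V$, and put $g=\langle D,\widehat V\rangle$. Let $z$ be the average of $\widehat V(X)$ over fold 4. With probability at least $0.99$, it lies within $g/4$ of the midpoint of the two means. Define

$$\widehat\eta\in\operatorname*{arg\,min}_{4N\le j\le n-4N}\ \sum_{4N<i\le j}\{\widehat V(X_i)-z\}.$$

Conditionally on such a $z$, the summands are independent with variances at most $2\sigma^2(\widehat V)$. Their means are at most $-g/4$ before the change and at least $g/4$ after it. If $|\widehat\eta-\eta|\ge k$, a centered sum of $j\ge k$ terms adjacent to $\eta$ has magnitude at least $jg/4$. The maximal inequality bounds this probability by $C/(k\gamma^2)$. Take $k=\lceil100C/\gamma^2\rceil$. □

### B.3 Constructing the directions

*Proof of Proposition 4.2.* **A block with signal.** Assign the coordinates independently and uniformly to $I_1,I_2,I_3$. Each coefficient belongs to one of the six disjoint blocks with probability at least $1/9$. The fraction of $\|D\|^2$ that they contain is therefore at least $1/18$ with probability at least $1/18$. Draw $100$ independent partitions. With probability at least $0.99$, one of the resulting $600$ blocks has $\|D_b\|^2\ge\kappa^2/108$.

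Every $D_b$ has rank at most $r$. For the first three types, its entries are $\sqrt6D_{ijk}$, $\sqrt3D_{iik}$ and $\sqrt6D_{0ik}$. Its unfoldings with more than one row are then, up to scaling and transposition, submatrices of the unfolding of $D$. The other types give vectors.

**Two directions per block.** The assumptions imply $N\ge Cdr\ell^{25}$. For each block, construct $P$ from fold 1 by Lemma 4.1. The first direction is $P(Y_2)_b$. For the second, take a $1/4$-net of the unit tensors of rank at most $r$ on the block. Among the directions $(I-P)V$ with $V$ in this net, maximize the median-of-means estimate of the jump on fold 2. Discard zero directions. We analyze the block with signal, on the event of Lemma 4.1.

Suppose first that $\delta:=\|PD_b\|\ge\|D_b\|/2$, and let $V=P(Y_2)_b$. By (3), the jump $\langle D,V\rangle$ has mean $\delta^2$ and variance at most $C\ell^3\delta^2/N$. Moreover,

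$$\mathbb E\sigma^2(V)\le C\ell^3\delta^2+\frac2N\operatorname{tr}\{P(\Sigma_b+I)P\Sigma_b\}\le C\ell^3\delta^2+\frac{CW_\tau}N.$$

We have $N\delta^2\ge cs$ and $s\ge C\sqrt{W_\tau}\ge C\ell^3$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$ the jump is at least $\delta^2/2$ and

$$\Gamma(V)^{-2}\le C\left(\frac{\ell^3}{\delta^2}+\frac{W_\tau}{N\delta^4}\right)\le\frac C{\kappa^2}\left(\ell^3+\frac{W_\tau}s\right).\tag{12}$$

Suppose instead that $\|PD_b\|<\|D_b\|/2$. A net point $V$ within $1/4$ of $D_b/\|D_b\|$ has $\langle D_b,(I-P)V\rangle\ge\|D_b\|/4$. With probability at least $0.99$, all median-of-means errors are at most $C\sqrt{\tau dr/N}\le\|D_b\|/16$. The selected direction then has jump at least $\|D_b\|/8$ and $\sigma^2\le C\tau$. Since $\tau\le\ell^3$, it also satisfies the final bound in (12).

**Conclusion.** Let $\gamma^{-2}$ be the right side of (12). Then $N\gamma^2\ge cs/(\ell^3+W_\tau/s)$, which is large because $s\ge C\sqrt{W_\tau}$. Lemma B.1 applies, and the total failure probability is at most $0.07$.

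For arbitrary rank, list only $Y_2$. The derivation of (12) applies on the whole coefficient space with $P=I$, and (3) supplies $W=d^3+\ell^6$. The condition $\kappa\le\ell^{-3/2}$ ensures $N\ge C\ell^6$. Every step of this procedure takes polynomial time. □

## C Proofs for the replicated-sign model

### C.1 Validity of the alternatives

*Proof of Lemma 5.1.* The coefficient $D_\alpha$ is a sum over $j$ of products of expectations, one for each group. A factor vanishes if $\alpha$ is zero on its group, because signs and sines are centered. Since $|\alpha|\le3$, only coefficients with one linear factor in each group survive. This proves the assertion about lower moments.

For a designated coordinate of group $a\le t$, we have $\mathbb E[\epsilon_a\phi_1(X_i)]=1/\sqrt{1200}$. For $a>t$, independence and symmetry give $\mathbb E[\phi_1(y_i)\sin\langle v,y\rangle]=bv_i$. Here, with $U$ uniform on $[-1,1]$,

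$$b=\sqrt{d'}\ \mathbb E[\phi_1(U)\sin(U/\sqrt{d'})]\ \{\mathbb E\cos(U/\sqrt{d'})\}^{d'-1}\longrightarrow e^{-1/6}/\sqrt3.$$

For $a\le t$, let $v_{a,j}$ be the normalized indicator of the designated coordinates. The surviving coefficients form the array

$$\theta\,(w/1200)^{t/2}\,b^{3-t}\cdot\frac1{\sqrt R}\sum_{j=1}^Rv_{1,j}\otimes v_{2,j}\otimes v_{3,j}.\tag{13}$$

The symmetric tensor $D$ is built from at most $3R$ vectors, so its rank is at most $3R$. The Gram matrix of the $R$ summands is the entrywise product of three Gram matrices with unit diagonals. By the Schur product theorem, its spectrum lies in $[1/2,2]$ on $\mathcal G$. Choose $\theta$ so that $\theta(w/1200)^{t/2}b^{3-t}=\sqrt2\kappa$. Then $\theta\asymp\kappa\ell^{-t/2}$ and $\kappa\le\|D\|\le2\kappa$.

Finally, $|\theta h|\le C\kappa\sqrt R\le1/2$. Since $3w\le0.3\log L+3.3$, both densities are at most

$$\tfrac32(21/20)^{3w}\le1.77L^{0.015}\le L\qquad\text{for }L\ge2.\qquad\square$$

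### C.2 Increments of relative entropy

*Proof of Lemma 5.2.* The observations come from the latent sequence through a kernel that does not depend on $h$ or $\eta$. We may therefore reveal that sequence to the statistician.

Let $\bar P_j$ be the prior mixture of $j$ iid draws from $(1+\theta h)\nu$, and put $H_j=\mathrm{KL}(\bar P_j\|\nu^{\otimes j})$. The bound $\mathrm{KL}\le\log(1+\chi^2)$ gives

$$H_{2\Delta}\le\log\mathbb E(1+\theta^2\langle h,h'\rangle)^{2\Delta}\le\mathcal K.$$

By the chain rule, $H_{j+k}-H_j=\mathrm{KL}(\bar P_{j+k}\|\nu^{\otimes k}\otimes\bar P_j)\ge0$. For $1\le k\le\Delta$, the interval $[\Delta,2\Delta]$ contains $\lfloor\Delta/k\rfloor\ge\Delta/(2k)$ consecutive steps of length $k$. Hence some $j$ with $\Delta\le j\le2\Delta-k$ satisfies

$$H_{j+k}-H_j\le2k\mathcal K/\Delta.\tag{14}$$

*Detection.* Put the change at $n-\Delta$. If $\mathcal K\le1/2$, Pinsker's inequality bounds the total variation between the mixture and the null by $1/2$. The two error probabilities then sum to at least $1/2$.

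*Localization.* Let $k=\lfloor\Delta\min\{1,1/(4\mathcal K)\}\rfloor$, which we may assume is positive. The left side of (14) is the divergence between the mixtures with changes at $n-j-k$ and $n-j$. Both locations are allowed because $n\ge3\Delta$. The divergence is at most $1/2$, so the total variation is at most $1/2$. An estimator with radius below $k/2$ would distinguish the mixtures with total error at most $0.2$, a contradiction.

*Retention.* Use (14) with $k=1$, and put the change at $n-j$. Let $\bar h$ and $\bar D$ be the posterior means given the latent sequence. The next draw would have conditional law $(1+\theta\bar h)\nu$. Since $(1+x)\log(1+x)\ge x+x^2/3$ for $|x|\le1/2$,

$$\frac{\theta^2}3\,\mathbb E\|\bar h\|_{L^2(\nu)}^2\le H_{j+1}-H_j\le\frac{2\mathcal K}\Delta.$$

The function $\bar h$ is $\epsilon_1\cdots\epsilon_t$ times a function of the vectors $y_a$. The factorization behind (13) and Bessel's inequality give $\|\bar D\|\le\theta w^{t/2}\|\bar h\|_{L^2(\nu)}\le C\kappa\|\bar h\|_{L^2(\nu)}$. Therefore

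$$\mathbb E\langle D,\widehat V\rangle=\mathbb E\langle\bar D,\widehat V\rangle\le(\mathbb E\|\bar D\|^2)^{1/2}\le C\kappa\sqrt{\mathcal K/\Lambda}.\qquad\square$$

### C.3 Overlap moments

*Proof of Lemma 5.3.* For $t=3$, we have $\langle h,h'\rangle=1$, which gives the claim.

Otherwise define $\omega$ by $\mathbb E\cos(2U/\sqrt{d'})=e^{-2\omega/d'}$. Since $\omega\to1/3$, we have $0<\omega\le1$ for $d\ge d_0$. Two sign vectors with $z=\langle v,v'\rangle$ differ in $d'(1-z)/2$ coordinates. The product-to-sum formula gives

$$\mathbb E\sin\langle v,y\rangle\sin\langle v',y\rangle=\tfrac12\{e^{-\omega(1-z)}-e^{-\omega(1+z)}\}=:\rho(z).$$

This odd function satisfies $|\rho(z)|\le|z|$ and $|\rho(z)-\beta z|\le|z|^3$ on $[-1,1]$, where $\beta=\omega e^{-\omega}\le1$. With $z_{a,jk}=\langle v_{a,j},v'_{a,k}\rangle$,

$$\langle h,h'\rangle=\frac1R\sum_{j,k}\prod_{a>t}\rho(z_{a,jk}).$$

For $t=2$, the single overlap $z$ is an average of $d'$ independent signs. Hence $\mathbb Ee^{\Lambda\rho(z)}\le\mathbb E\cosh(\Lambda z)\le e^{\Lambda^2/(2d')}$.

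Now let $t\le1$. The singular values of a $d'\times R$ matrix of independent signs lie within $C(\sqrt R+u)$ of $\sqrt{d'}$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). Thus $\mathbb P(\mathcal G)\ge0.999$ for $d\ge d_0$. Fix the unprimed vectors in $\mathcal G$, and remove the conditioning from the primed vectors. This costs at most $0.01$ in the logarithmic moment. The overlap arrays of different groups are now independent.

For weights $0\le p_{jk}\le d'/8$, we claim that

$$\mathbb E\exp\Big(\sum_{j,k}p_{jk}z_{a,jk}^2\Big)\le\exp\Big(\frac2{d'}\sum_{j,k}p_{jk}\Big).\tag{15}$$

Indeed, $M_k=\sum_jp_{jk}v_{a,j}v_{a,j}^\top$ has operator norm at most $d'/4$. With a standard Gaussian vector $g$, the sub-Gaussian bound for signs gives

$$\mathbb Ee^{v'^\top M_kv'}=\mathbb Ee^{\sqrt2g^\top M_k^{1/2}v'}\le\mathbb Ee^{g^\top M_kg/d'}=\det(I-2M_k/d')^{-1/2}\le e^{2\operatorname{tr}M_k/d'}.$$

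Multiplying over $k$ proves (15).

Put $\delta=1/200$, so that $\Lambda/R\le\delta d'$. Below, sums run over $(j,k)$ and those subscripts are suppressed. For $t=1$,

$$\Lambda\langle h,h'\rangle\le\frac{\delta d'}2\sum(z_2^2+z_3^2).$$

By (15), the logarithmic moment is at most $2\delta R^2+0.01\le R^2/50$.

For $t=0$, replace the three factors $\rho(z_a)$ by $\beta z_a$ one at a time. The error is at most $|z_1z_2z_3|(z_1^2+z_2^2+z_3^2)\le\sum_{a<a'}z_a^2z_{a'}^2$. Therefore

$$\Lambda\langle h,h'\rangle\le\frac{\Lambda\beta^3}R\sum z_1z_2z_3+\delta d'\sum_{a<a'}\sum z_a^2z_{a'}^2.$$

Apply Hölder's inequality with exponent four to these four terms. For each of the last three, two applications of (15) give

$$\mathbb E\exp\Big(4\delta d'\sum z_a^2z_{a'}^2\Big)\le\mathbb E\exp\Big(8\delta\sum z_{a'}^2\Big)\le e^{16\delta R^2/d'}.\tag{16}$$

For the first term, condition on groups 2 and 3. The sum equals $\sum_k\langle v'_{1,k},\sum_jz_{2,jk}z_{3,jk}v_{1,j}\rangle$. The sub-Gaussian bound for signs and the Gram bound show that the conditional exponential moment of four times this term is at most $\exp(16\delta^2d'\sum z_2^2z_3^2)$. Since $16\delta^2\le4\delta$, (16) bounds its expectation as well.

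Finally, $R^2\le d/9\le d'$, so the logarithmic moment is at most $16\delta+0.01<0.1$. □
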